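\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathptmx}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem*{theorem*}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\clip}{\operatorname{clip}}

\title{The Complexity of Stability in Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
A classifier is \emph{performatively stable} if it remains optimal on the data that people produce in response to it. Anagnostides, Chauhan, Panageas, Sandholm and Yan (2026) showed that stable points are PPAD-hard to compute in general, and asked for the complexity of the more structured case of strategic classification. We answer this question in the standard finite model.

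Our main contributions are
\begin{itemize}
\item Showing that if the manipulation costs satisfy the triangle inequality, then a stable randomized classifier can be computed in polynomial time, although the optimal classifier is NP-hard to compute for such costs.
\item Showing that for arbitrary costs the problem is CLS-complete, and that an $\varepsilon$-stable classifier can be found in time polynomial in $1/\varepsilon$. The hardness holds as soon as the triangle inequality is relaxed by a factor $1+\delta$, for any $\delta>0$.
\item Showing that the transition is sharper when the classifier minimizes squared loss, that is, publishes calibrated scores. Time polynomial in $\log(1/\varepsilon)$ suffices under the triangle inequality, while under its $(1+\delta)$-relaxation the problem is PPAD-complete already for inverse-polynomial $\varepsilon$.
\end{itemize}
Our starting point is the envelope that Braverman and Garg (2020) used to characterize efficient classifiers under commitment. We show that the accuracy of this envelope is a potential function for the game without commitment.
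\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a lender that publishes the rule by which it approves loans. Applicants adjust their records to fit the rule whenever the adjustment is worth its cost. A year later the lender refits the rule to the records it has collected, the applicants adjust again, and so on. The usual model of strategic classification \cite{HMPW16} stops after the first step: the decision maker (Jury) commits to a classifier and the individuals (contestants) respond. A Jury that keeps retraining has made no such commitment. The process can come to rest only at a classifier that is optimal for the very data that it induces. Such a classifier is called \emph{performatively stable} \cite{PZMH20}. Together with the contestants' response, it is a Nash equilibrium of the classification game.

Retraining is known to find a stable point when the data react weakly to the classifier \cite{PZMH20}. Best-responding contestants do not react weakly, since a tiny change in the classifier can move a whole group of them. Anagnostides et al.\ \cite{ACPSY26} proved that, for general reactions, stability becomes PPAD-hard just outside the weak regime. They point out that their hard instances do not apply to strategic classification, which has more structure, and they ask (in their Section 4) for the complexity of stability there. They also prove that a different task, finding a local optimum of the committed Jury's objective, is PLS-hard.

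We answer this question using an idea of Braverman and Garg \cite{BG20}. Given a randomized classifier $f$ and a cost function $c$, they consider the \emph{envelope}
\[
g_f(x)=\max_y\{f(y)-c(x,y)\},
\]
which is the best payoff available to a contestant at $x$, and they publish it as a classifier in its own right. If the costs are sub-additive, nobody gains by manipulating against $g_f$. They conclude that a committed Jury who also counts the effort of qualified contestants loses nothing by deterring all manipulation. They regard the resulting classifier as unstable. We find that the same envelope governs stability, once contestants who are indifferent between several reports may split among them. Without such splitting, stable points need not exist (Section~\ref{sec:model}).

\subsection{Our contributions}

The feature space is an arbitrary finite set, and the Jury may use any randomized classifier on it. The table summarizes the results. The lower bounds in the last column hold even if the triangle inequality fails by only a factor $1+\delta$.

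\begin{center}
\begin{tabular}{l|l|l}
Jury's loss & Sub-additive costs & Arbitrary costs\\ \hline
Classification error & polynomial time, exact & CLS-complete; $\mathrm{poly}(1/\varepsilon)$ time\\
Squared loss & $\mathrm{poly}(\log(1/\varepsilon))$ time & PPAD-complete for $\varepsilon=1/\mathrm{poly}$
\end{tabular}
\end{center}

\subsubsection{Sub-additive costs}
Suppose that the qualified contestants were forbidden to move. What remains is equivalent to a zero-sum game between the Jury and the unqualified contestants. We show that replacing the Jury's optimal strategy in this game by its envelope keeps it optimal. Against the envelope the qualified contestants do not want to move, so the prohibition can be lifted.

\begin{theorem*}[Informal statement of Theorem~\ref{thm:easy}]
For sub-additive costs and either loss, a stable classifier is given by a convex program. In the resulting equilibrium, every qualified contestant reports their true feature.
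\end{theorem*}

\subsubsection{Arbitrary costs}
Without sub-additivity the envelope may be manipulable, but its accuracy is still a potential function. Retraining, which ignores the contestants' reaction, follows the gradient of this potential. This places the problem in $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, so it is not PPAD-hard unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$. We also prove the matching lower bound.

\begin{theorem*}[Informal statement of Theorems~\ref{thm:member}, \ref{thm:dyn}, \ref{thm:cls}]
For classification error and arbitrary costs, gradual retraining against slightly noisy contestants reaches an $\varepsilon$-stable classifier within $O(\varepsilon^{-3}\log|\X|)$ rounds, where $\X$ is the feature space. Computing an exactly stable classifier is CLS-complete, even for two subpopulations whose costs are a metric $d$ and its multiple $(1+\delta)d$.
\end{theorem*}

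The difficulty in the lower bound is that the potential is piecewise linear, and every tie in a contestant's preferences can create an unwanted equilibrium. We construct a small gadget that simulates a quadratic function of either sign to exponential precision, however the ties are broken.

\subsubsection{Calibrated scores}
Under squared loss, the influence of a contestant on a score depends on the score itself. This allows one feature to affect another without being affected in return, and hence allows us to simulate circuits with feedback.

\begin{theorem*}[Informal statement of Theorem~\ref{thm:ppad}]
For squared loss, approximate stability is PPAD-complete, again for two subpopulations with costs $d$ and $(1+\delta)d$.
\end{theorem*}

\subsection{Related Work}
\cite{HMPW16} showed that the committed Jury's problem is NP-hard for metric costs. On the side of stability, \cite{BKS12} give conditions under which a prediction game has a unique equilibrium, and algorithms for that case. \cite{JMH21} show that stable points can fail to exist under the usual deterministic responses. \cite{FP26} obtain, for arbitrary reactions, a stable \emph{mixture} of models, where the population sees each sampled model and reacts to it separately. Our contestants respond to a single table of acceptance probabilities, so their result concerns a different solution concept. We know of no earlier hardness result for stability in strategic classification with costs that are fixed independently of the classifier.

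The closest precursors of Theorem~\ref{thm:easy}, apart from \cite{BG20}, treat two special situations. When only unqualified contestants are strategic, the equivalence to a zero-sum game is due to \cite{DLM17}. When each report is either free or impossible, the game is an evidence game, whose equilibria are studied in \cite{GR06,HKP17} and, for accept/reject decisions, computed in polynomial time in \cite{HMP21}.

Our potential shows that the game is equivalent to a two-team zero-sum polymatrix game with independent adversaries. Given this observation, membership in CLS and a $\mathrm{poly}(1/\varepsilon)$ algorithm also follow from \cite{HMN25}; we include a short direct proof. CLS-completeness has recently been shown for network coordination games \cite{APY26} and for markets with chores \cite{LMTYZ26,KMN26}. In logarithmic prices, the potential of such a market resembles ours, but it contains smooth exponential terms that are not available here. We reduce directly from quadratic programming \cite{FGHS24}. The idea of approximating a square by repeated folding appears in \cite{Yar17} and, in networks, goes back to \cite{Zad73}. Geometrically scaled weights are standard since \cite{Kre90}. Our addition is a device that removes the unwanted equilibria at the folds. The PPAD-hardness proof starts from Pure-Circuit \cite{DFHM24} and passes through a variant of the threshold games of \cite{PP21}.

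\subsection{Organization}
Section~\ref{sec:model} defines the model. Section~\ref{sec:easy} treats sub-additive costs, and Section~\ref{sec:pot} gives the upper bounds for arbitrary costs. Sections~\ref{sec:cls} and~\ref{sec:ppad} prove the two lower bounds.

\section{Preliminaries}\label{sec:model}

All inputs are rational and written in binary. We write $a=b\pm e$ for $|a-b|\le e$. The point of an interval $J$ nearest to $a$ is $\clip_J(a)$, and $\clip_r$ abbreviates $\clip_{[-r,r]}$. The set $\Sign(a)$ is $\{1\}$ for $a>0$, $\{-1\}$ for $a<0$, and $[-1,1]$ for $a=0$. We use the following known results.

\begin{enumerate}
\item $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS22}.
\item Finding an exact Nash equilibrium of a polymatrix game is in PPAD. So is finding a point that is moved by at most a given $\zeta>0$ under a polynomial-time computable Lipschitz self-map of a polytope \cite{EY10}.
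\item The following problem is CLS-complete \cite{FGHS24}. Given a quadratic polynomial $Q$ and $\varepsilon>0$, find an \emph{$\varepsilon$-KKT point}: a point $v\in[0,1]^n$ with $\partial_iQ(v)\le\varepsilon$ whenever $v_i<1$, and $\partial_iQ(v)\ge-\varepsilon$ whenever $v_i>0$.
\item \textsc{Pure-Circuit} is PPAD-complete \cite{DFHM24}. An instance is a set of nodes, each the output of exactly one gate, and each gate involves three distinct nodes. The task is to assign values in $\{0,1,\bot\}$ that satisfy all gates. A NOR gate has two inputs, and its output must be $1$ if both are $0$, and $0$ if either is $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and if the input lies in $\{0,1\}$ then both outputs must equal it.
\end{enumerate}

\subsection{The Model}
There is a finite feature space $\X$ and a finite set of \emph{types} of contestants. Type $t$ has a mass $\pi_t$, a true feature $x_t$, a label $h_t\in\{0,1\}$ (where $1$ means qualified), and a cost $c_t(y)\ge0$ for reporting $y$, with $c_t(x_t)=0$. The masses sum to $1$.

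The instance has a \emph{common cost} $c$ if $c_t(y)=c(x_t,y)$ for all $t$, where $c\ge0$ and $c(x,x)=0$. We call $c$ \emph{$(1+\delta)$-sub-additive} if
\[
c(x,z)\le(1+\delta)\big(c(x,y)+c(y,z)\big)\qquad\text{for all }x,y,z,
\]
and \emph{sub-additive} if this holds with $\delta=0$. Symmetry is not required. The \emph{standard model} of \cite{HMPW16,ACPSY26} has a common cost and one type per feature. Our upper bounds allow several types per feature, and our lower bounds hold in the standard model.

A classifier is a function $f:\X\to[0,1]$. A \emph{response} $\mu$ gives each type a distribution $\mu_t$ over reports. The payoff of type $t$ from reporting $y$ is $f(y)-c_t(y)$, and its best payoff is the envelope
\[
g_f(t)=\max_{y}\{f(y)-c_t(y)\}\in[0,1].
\]
The \emph{regret} of a report is $g_f(t)$ minus its payoff. The Jury minimizes either the classification error $L_1$ or the squared loss $L_2$:
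\[
L_1(f,\mu)=\sum_t\pi_t\,\E_{y\sim\mu_t}|f(y)-h_t|,\qquad
L_2(f,\mu)=\sum_t\pi_t\,\E_{y\sim\mu_t}(f(y)-h_t)^2 .
\]
The pair $(f,\mu)$ is \emph{$\varepsilon$-stable} for a loss $L$ if the average regret of the contestants is at most $\varepsilon$, and the Jury's \emph{excess loss} $L(f,\mu)-\min_{f'}L(f',\mu)$ is at most $\varepsilon$. It is \emph{stable} if it is $0$-stable.

Let $P_y$ and $N_y$ be the masses of qualified and unqualified contestants who report $y$, and let $m_y=P_y+N_y$. Then $L_1$ equals a constant minus $\sum_y(P_y-N_y)f(y)$. So $f$ minimizes $L_1$ exactly when
\begin{equation}\label{eq:br}
P_y>N_y\implies f(y)=1,\qquad P_y<N_y\implies f(y)=0 .
\end{equation}
The excess squared loss is
\begin{equation}\label{eq:cal}
\sum_{y:\,m_y>0} m_y\big(f(y)-P_y/m_y\big)^2 ,
\end{equation}
so stability for $L_2$ asks that the published scores be calibrated.

The following example shows why a type must be allowed to split. Let $\X=\{1,2\}$, with unqualified mass $2/3$ at feature $1$, qualified mass $1/3$ at feature $2$, cost $1/2$ in each direction, and loss $L_1$. If the two types report different features, the Jury separates them and the unqualified type wants to switch. If they report the same feature, the Jury rejects it and the type that moved wants to return. On the other hand, $f(1)=0$, $f(2)=1/2$ is stable when exactly half of the unqualified contestants move.

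\section{Sub-additive Costs Make Stability a Convex Problem}\label{sec:easy}

As in \cite{BG20}, we call $g$ \emph{Lipschitz} if $g(x')-g(x)\le c(x,x')$ for all $x,x'$. Truthful reporting is a best response to a Lipschitz classifier. The stable classifier in the example above is Lipschitz, and this is not a coincidence.

\begin{theorem}\label{thm:easy}
Suppose the instance has a common sub-additive cost. A stable pair for $L_1$ can be computed in polynomial time. An $\varepsilon$-stable pair for $L_2$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. In both cases the classifier is Lipschitz and all qualified contestants report truthfully.
\end{theorem}

\begin{proof}
Let the qualified types report truthfully. This fixes $P_y$, while $N_y$ depends on the response $\nu$ of the unqualified types. Define
\[
\begin{array}{lll}
\text{for }L_1: & \phi_y(s)=P_y\,s, & \F=[0,1]^{\X},\\[2pt]
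\text{for }L_2: & \phi_y(s)=P_y(\ln s-s), & \F=\prod_y[P_y,1],
\end{array}
\]
with $\phi_y=0$ if $P_y=0$. On its interval, each $\phi_y$ is concave and has derivative in $[0,1]$. Let
\[
\Lambda(f,\nu)=\sum_y\phi_y(f(y))-\sum_{t:\,h_t=0}\pi_t\,\E_{y\sim\nu_t}[f(y)-c_t(y)],
\]
and put
\[
\Psi(f)=\min_\nu\Lambda(f,\nu)=\sum_y\phi_y(f(y))-\sum_{t:\,h_t=0}\pi_tg_f(t),
\qquad D(\nu)=\max_{f\in\F}\Lambda(f,\nu).
\]
As $\Lambda$ is concave in $f$ and linear in $\nu$, the minimax theorem gives $\max_\F\Psi=\min D$.

We compute $f\in\F$ and $\nu$ with $D(\nu)-\Psi(f)\le\eta$. For $L_1$, linear programming achieves $\eta=0$. For $L_2$, the maximum in $D$ is attained at $f(y)=q_y:=P_y/m_y\in[P_y,1]$; features with $m_y=0$ contribute nothing. So $-\Psi$ and $D$ are explicit convex Lipschitz functions on a box and on a product of simplices. The ellipsoid method \cite{GLS88} achieves $\eta=\varepsilon/2$ in the stated time.

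Now let $g(x)=\max_y\{f(y)-c(x,y)\}$.

\begin{claim}
The classifier $g$ lies in $\F$, is Lipschitz, and satisfies $\Psi(g)\ge\Psi(f)$.
\end{claim}
\noindent\emph{Proof of the claim.} We have $f\le g\le1$, so $g\in\F$. The Lipschitz property is the argument of \cite{BG20}: if $y$ attains $g(x')$, then
\[
g(x')=f(y)-c(x',y)\le f(y)-c(x,y)+c(x,x')\le g(x)+c(x,x').
\]
Hence the best payoff of type $t$ against $g$ is $g(x_t)=g_f(t)$, and the second sum in $\Psi$ is the same for $g$ as for $f$. The first sum does not decrease, because $\phi_y$ is nondecreasing. This proves the claim.\medskip

By the claim,
\[
\big[D(\nu)-\Lambda(g,\nu)\big]+\big[\Lambda(g,\nu)-\Psi(g)\big]\le\eta,
\]
and both brackets are nonnegative. The second bracket is the total regret of the unqualified contestants against $g$. The qualified contestants have no regret, since $g$ is Lipschitz. For $L_1$, the first bracket is exactly the Jury's excess loss. For $L_2$, it equals
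\[
\sum_y m_y\Big(q_y\ln\frac{q_y}{g(y)}-q_y+g(y)\Big)\ \ge\ \frac12\sum_ym_y\big(q_y-g(y)\big)^2 .
\]
Here the logarithmic term is $0$ when $q_y=0$, and the inequality holds because $s\ln s$ has second derivative at least $1$ on $(0,1]$. By \eqref{eq:cal}, the excess loss is at most $2\eta=\varepsilon$.
\end{proof}

\emph{Remark}: For $L_1$ and a Lipschitz $g$, the value $\Psi(g)$ is, up to a constant, the accuracy of $g$ on truthful reports. The proof therefore shows that \emph{every most accurate Lipschitz classifier is stable} with a suitable response. These are the efficient classifiers of \cite{BG20}. This does not contradict their instability theorem, in which indifferent contestants always stay. Here some indifferent unqualified contestants move, and this removes the Jury's incentive to retrain, at a cost in accuracy.

\section{Retraining Climbs the Accuracy of the Envelope}\label{sec:pot}

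In this section the loss is $L_1$ and the costs $c_t$ are arbitrary. Define
\[
\Phi(f)=\sum_t\pi_t\,(2h_t-1)\,g_f(t).
\]
Up to an additive constant, this is the accuracy obtained by accepting each type $t$ with probability $g_f(t)$.

\begin{theorem}\label{thm:member}
Computing a stable pair for $L_1$ is in CLS. An $\varepsilon$-stable pair can be computed by solving at most $1+1/\varepsilon$ linear programs of polynomial size.
\end{theorem}

\begin{proof}
Let $a$ assign a report $a_t$ to every qualified type, and consider the zero-sum game
\[
\Lambda_a(f,\nu)=\sum_{t:\,h_t=1}\pi_t\,[f(a_t)-c_t(a_t)]-\sum_{t:\,h_t=0}\pi_t\,\E_{y\sim\nu_t}[f(y)-c_t(y)].
\]
A fixed linear programming algorithm gives its value $V(a)$ and a saddle point $(f_a,\nu_a)$. When the reports are $(a,\nu_a)$ and the classifier is $f_a$, the Jury and the unqualified contestants are best responding. The total regret of the qualified contestants is $R(a)=\Phi(f_a)-V(a)$. Let $a'$ be a best response of the qualified types to $f_a$. Then
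\[
V(a')\ge\min_\nu\Lambda_{a'}(f_a,\nu)=\Phi(f_a)=V(a)+R(a).
\]
We always have $V\le1$, and the truthful assignment has $V\ge0$, as $f=0$ shows. So iterating $a\mapsto a'$ from the truthful assignment reaches $R(a)\le\varepsilon$ within $1/\varepsilon$ steps.

The values $V(a)$ are rationals of polynomial length, and $V(a')\le V(a)$ implies $R(a)=0$. So exact stability is in PLS. Finally, stable pairs are the Nash equilibria of a polymatrix game with one player per type and one player per feature $y$, who receives $P_y-N_y$ for accepting and $0$ for rejecting. So the problem is also in PPAD.
\end{proof}

A little noise turns this argument into a natural dynamics, which works even if the Jury is restricted to a compact convex class $\F\subseteq[0,1]^\X$, such as the mixtures of a hypothesis class. Let $\mu^f$ be the \emph{logit response}, $\mu^f_t(y)\propto\exp((f(y)-c_t(y))/\tau)$. Starting from any $f_0\in\F$, the Jury retrains on the current data and takes a small step:
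\[
\hat f_k\in\operatorname*{argmin}_{f\in\F}L_1(f,\mu^{f_k}),\qquad f_{k+1}=(1-\eta)f_k+\eta\hat f_k .
\]

\begin{theorem}\label{thm:dyn}
Let $|\X|\ge3$, $\varepsilon\in(0,1)$, $\tau=\varepsilon/\ln|\X|$, $\eta=\tau\varepsilon$ and $T=\lceil2\varepsilon^{-3}\ln|\X|\rceil$. For some $k<T$, the pair $(f_k,\mu^{f_k})$ is $\varepsilon$-stable, where the excess loss is measured within $\F$.
\end{theorem}

\begin{proof}
Let $\tilde g_f(t)=\tau\ln\sum_y\exp((f(y)-c_t(y))/\tau)\ge g_f(t)$. This equals the expected payoff under $\mu_t^f$ plus $\tau$ times the entropy of $\mu^f_t$. So the average regret is always at most $\tau\ln|\X|=\varepsilon$.

Define $\tilde\Phi$ like $\Phi$, with $\tilde g$ in place of $g$. Since $\partial\tilde g_f(t)/\partial f(y)=\mu_t^f(y)$, the gradient of $\tilde\Phi$ at $f$ is the vector $(P_y-N_y)_y$ under $\mu^f$. The excess loss in round $k$ is therefore $e_k=\langle\nabla\tilde\Phi(f_k),\hat f_k-f_k\rangle$. The second derivative of $\tilde g_f(t)$ in a direction $v$ is $\mathrm{Var}_{\mu_t^f}(v)/\tau$, which is at most $1/\tau$ if $\|v\|_\infty\le1$. As in the usual Frank--Wolfe analysis \cite{LJ16},
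\[
\tilde\Phi(f_{k+1})\ge\tilde\Phi(f_k)+\eta e_k-\eta^2/(2\tau).
\]
The function $\tilde\Phi$ is $1$-Lipschitz in the sup norm, so it increases by at most $1$ in total. Summing over $k<T$ gives $\frac1T\sum_ke_k\le\frac1{\eta T}+\frac{\eta}{2\tau}\le\varepsilon$.
\end{proof}

In words, \emph{a Jury that retrains gradually is locally optimizing the accuracy of the envelope, however strongly the contestants react.}

\section{Is Exact Stability Tractable When Costs Differ Slightly?}\label{sec:cls}

Fix a rational $\delta\in(0,1/10]$. A \emph{$\delta$-instance} has a metric $d$ on $\X$ and two subpopulations. Types in $A$ have cost $d(x_t,\cdot)$, and types in $B$ have cost $(1+\delta)d(x_t,\cdot)$. We require every feature to be the true feature of some type.

\begin{theorem}\label{thm:cls}
Computing a stable pair for $L_1$ is CLS-complete. This holds for $\delta$-instances, and in the standard model with a $(1+\delta)$-sub-additive cost.
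\end{theorem}

We first describe the instances used in both of our lower bounds. We then build the main gadget and prove the theorem.

\subsection{Cores, Homes and Guards}\label{sec:frame}

It is enough to prove hardness for $\delta$-instances.

\begin{lemma}\label{lem:merge}
Every $\delta$-instance can be transformed in polynomial time into a standard instance with a $(1+\delta)$-sub-additive cost, such that for either loss and every $\varepsilon\ge0$, an $\varepsilon$-stable pair of the new instance yields a $3\varepsilon$-stable pair of the old one.
\end{lemma}

\begin{proof}
Take the types themselves as the features, with $c(t,t')=c_t(x_{t'})$. This lies between $d(x_t,x_{t'})$ and $(1+\delta)d(x_t,x_{t'})$, so it is $(1+\delta)$-sub-additive. Given an $\varepsilon$-stable $(f,\mu)$, let $\bar f(x)=\max\{f(t):x_t=x\}$ and replace each report $t'$ by $x_{t'}$. Best payoffs are unchanged and actual payoffs do not decrease, so the average regret stays at most $\varepsilon$.

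Reporting $t'$ had regret at least $\bar f(x_{t'})-f(t')\ge0$. So the scores received change by at most $\varepsilon$ on average, and the loss changes by at most $2\varepsilon$. Merging reports does not decrease the minimum loss.
\end{proof}

Let $\rho=\delta/10$. Our instances have \emph{core} features and \emph{home} features. Each core $y$ has a \emph{level} $\ell_y\in[2/5,3/5]$. Each home $x$ has one or two cores as its \emph{exits}, at distances $d(x,y)\in[\ell_y-2\rho,\ell_y+\rho]$, and every core is an exit of some home. All other distances between distinct features are $0.7$. All nonzero distances lie in $[0.38,0.7]$, so $d$ is a metric. For an exit $y$ of $x$,
\begin{equation}\label{eq:guard}
\ell_y+\rho\le(1+\delta)\,d(x,y)\le0.68 .
\end{equation}
There are three kinds of contestants. \emph{Anchors} live at cores and belong to $B$. \emph{Probes} live at homes and belong to $A$. Every home also has a large mass of \emph{guards}, who are unqualified and belong to $B$. We specify masses without normalizing them.

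\begin{lemma}\label{lem:guard}
If the best payoff of every guard is at most $0.01$, then every move, other than from a home to one of its exits, has regret at least $0.01$.
\end{lemma}

\begin{proof}
We have $f\le0.01$ on homes, and $f\le0.69$ on cores by \eqref{eq:guard}. So any such move has payoff at most $-0.01$, while staying has nonnegative payoff.
\end{proof}

\subsection{Differences Can Simulate Squares}

A probe with two exits contributes to $\Phi$ an absolute value of a difference of two scores, plus a linear term. It is convenient to describe sums of such terms in mechanical language.

A \emph{network} has nodes with real positions $\theta_i$. It has \emph{terms} of the form $w|\theta_i-\theta_j-c|$ or $w(\theta_i-\theta_j)$, where $w$ may have either sign, and \emph{constraints} of the form $\theta_i-\theta_j\le c$. A \emph{state} consists of
\begin{itemize}
\item positions that satisfy the constraints,
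\item a number $\sigma\in\Sign(\theta_i-\theta_j-c)$ for each absolute value term, and
\item a \emph{reaction} $\kappa\ge0$ for each constraint, which is zero unless the constraint is tight.
\end{itemize}
An absolute value term, a linear term and a constraint exert the \emph{force} $w\sigma$, $w$ and $-\kappa$, respectively, on node $i$, and the opposite force on node $j$. A node is \emph{balanced} if the forces on it sum to zero. In this subsection we use the same letter for a node and its position.

\begin{lemma}\label{lem:gadget}
Let $\chi\in\{1,-1\}$, let $k\ge0$ be an integer, and let $r\in(0,1]$, $R\ge1$ and $\gamma\in(0,1)$ be rationals with $e:=2^{-k}r+3k\gamma\le1$. In time polynomial in $k$ and the lengths of $r,R,\gamma$, one can build a network with two terminal nodes $p,q$ such that:
\begin{enumerate}
\item[(i)] if $|p-q|\le R$, the set of feasible positions of the other nodes is nonempty and bounded;
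\item[(ii)] in every state in which $|p-q|\le R$ and all other nodes are balanced, the force on $p$ is $\chi\clip_r(p-q)\pm e$, and the force on $q$ is opposite to it.
\end{enumerate}
\end{lemma}

The construction folds $p-q$ to its absolute value and recurses. The fold creates a heavy concave kink, which we cancel with a convex one. At the kink itself the two signs can be chosen independently, and the cancellation may fail. We prevent this by attaching $q$ through a slightly loose joint. Any noticeable force pushes the joint to one end. An amplifier detects which end it is, and displaces the convex kink so that a failed cancellation can only reduce the force.

\begin{proof}
Forces come in opposite pairs, so the statement about $q$ is automatic. We use induction on $k$. For $k=0$, take the network with no terms. For $k\ge1$, let $m=\lceil\log_2(4/\gamma)\rceil$, $\gamma_j=10^{-j}\gamma$ and $w_j=2^{j-m}$. Introduce nodes $u,a,b,z_1,\dots,z_m$, and write $z_0=q$. The network has four parts.
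\begin{itemize}
\item \emph{Joint and amplifier.} The constraints $|z_j-u|\le\gamma_j$ for $0\le j\le m$ and, for each stage $j=1,\dots,m$, the terms
\[
w_j\sum_{i=-2}^{2}\Big(\big|z_{j-1}-u-\tfrac{i}{3}\gamma_{j-1}\big|-\big|z_{j-1}-z_j-\tfrac{i}{3}\gamma_{j-1}\big|\Big).
\]
\item \emph{Fold.} The constraints $b\le p\le a$, $\;b\le u\le a$, $\;a-b\le R+1$, and the term $(\chi r/2-3)(a-b)$.
\item \emph{Convex kink.} The term $3|p-z_m|$.
\item \emph{Inner network.} The network for the parameters $(\chi,k-1,r/2,R+1,\gamma)$, with $a$ and $b+r/2$ substituted for its terminals. Its error is $e'=e-3\gamma$.
\end{itemize}
For (i), take $u=z_1=\dots=z_m=q$, $a=\max(p,q)$ and $b=\min(p,q)$, and apply induction. Boundedness follows from the constraints and induction. Now fix a state as in (ii).

\begin{claim}\label{cl:amp}
The terms of the amplifier exert a force of absolute value at most $\gamma$ on $q$. If $q-u=\gamma$ then $z_m>u$, and if $q-u=-\gamma$ then $z_m<u$.
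\end{claim}
\noindent\emph{Proof of the claim.} In stage $j$, the two signs with index $i$ can differ only if $|z_{j-1}-u-i\gamma_{j-1}/3|\le\gamma_j$. As $\gamma_{j-1}/3>2\gamma_j$, this happens for at most one $i$. So stage $j$ exerts a force of absolute value at most $2w_j$ on $z_{j-1}$. For $j=1$ this bound is $2^{2-m}\le\gamma$.

Suppose $z_{j-1}-u=\gamma_{j-1}$. Then $z_{j-1}-z_j\ge0.9\gamma_{j-1}$, so stage $j$ exerts the force $5w_j$ on $z_j$. The remaining terms exert at most $2w_{j+1}=4w_j$ in absolute value if $j<m$, and at most $3<5w_m$ if $j=m$. So $z_j$ can be balanced only by the reaction of its upper constraint, and $z_j-u=\gamma_j$. Induction on $j$ gives $z_m-u=\gamma_m>0$ when $q-u=\gamma$. The other case is symmetric. This proves the claim.\medskip

Next consider the fold. Let $D$ be $\chi r/2$ plus the force of the inner network on $a$. Since $0\le a-b\le R+1$, the induction hypothesis gives
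\[
D=\chi\big(r/2+\clip_{r/2}(a-b-r/2)\big)\pm e'=\chi\clip_r(a-b)\pm e' .
\]
In particular $|D|\le2$. The linear term and the inner network together push $a$ down, and $b$ up, with force $3-D>0$. A reaction of the constraint $a-b\le R+1$ would act in the same directions. Balance therefore forces $a=\max(p,u)$ and $b=\min(p,u)$. Then $a-b\le R+\gamma$, so that constraint is slack.

It follows that the reactions of $p\le a$ and $u\le a$ sum to $3-D$, and so do those of $b\le p$ and $b\le u$. Their net force on $p$ is thus $-(3-D)\sigma$ for some $\sigma\in\Sign(p-u)$. Let $\sigma'\in\Sign(p-z_m)$ be the sign of the convex kink. The total force on $p$ is
\begin{equation}\label{eq:F}
F=\sigma D+3(\sigma'-\sigma),\qquad\text{where}\quad\sigma D=\chi\clip_r(p-u)\pm e' .
\end{equation}
If $\sigma'=\sigma$, then (ii) follows from $|q-u|\le\gamma$.

Suppose that $\sigma'\ne\sigma$. Then $|p-u|\le|z_m-u|\le\gamma$, so $|\sigma D|\le\gamma+e'$ and $|p-q|\le2\gamma$. The force on $q$ is $-F$, and it comes only from the amplifier and the constraints $|q-u|\le\gamma$. If $F>\gamma$, Claim~\ref{cl:amp} shows that the constraint $q-u\le\gamma$ has a positive reaction, and hence that $z_m>u$. Then $p-z_m<p-u$, so $\sigma'\le\sigma$, and \eqref{eq:F} gives $F\le\sigma D$. Symmetrically, $F<-\gamma$ implies $F\ge\sigma D$. In all cases $|F|\le\gamma+e'$. Therefore $F=\chi\clip_r(p-q)\pm(e'+3\gamma)$.
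\end{proof}

\subsection{Proof of Theorem~\ref{thm:cls}}

Membership is Theorem~\ref{thm:member}. By Lemma~\ref{lem:merge}, it suffices to reduce the $\varepsilon$-KKT problem to exact stability in a $\delta$-instance.

\textbf{From quadratic programs to networks}: Add a \emph{ground} node $v_0$, fixed at $0$, and write
\[
Q(v)=Q(0)+\sum_{i=1}^n\beta_i(v_i-v_0)+\frac12\sum_{0\le j<i\le n}\alpha_{ij}(v_i-v_j)^2 .
\]
Choose $k\ge1$, of polynomial size, such that $e=(3k+1)2^{-k}$ satisfies $e\le1$ and $e\sum|\alpha_{ij}|\le\varepsilon$. The network has the terms $\beta_i(v_i-v_0)$ and the constraints $0\le v_i-v_0\le1$. For each $\alpha_{ij}\ne0$, it also has a copy of the gadget of Lemma~\ref{lem:gadget} with terminals $v_i,v_j$, with $r=R=1$, $\gamma=2^{-k}$ and $\chi$ the sign of $\alpha_{ij}$, and with all weights multiplied by $|\alpha_{ij}|$.

Call a state a \emph{solution} if all nodes except possibly the ground are balanced. In a solution, the gadgets and the linear term exert the force $\partial_iQ(v)\pm\varepsilon$ on $v_i$. Only the reactions of $0\le v_i\le1$ can cancel it, so $v$ is an $\varepsilon$-KKT point.

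\textbf{Removing the constraints}: Let $\theta$ denote the positions of all nodes, with $\theta_0=0$ for the ground. The feasible positions form a nonempty polytope $\Theta$. For a choice $\sigma$ of signs, let $\Gamma(\sigma)$ be the vector of forces exerted by the terms. By linear programming duality, to obtain a solution it is enough to find $\theta$, and signs $\sigma$ valid at $\theta$, such that $\theta$ maximizes $\langle\Gamma(\sigma),\cdot\rangle$ over $\Theta$. The reactions are then the optimal multipliers.

Let $H=1+2\sum|w|>\|\Gamma(\sigma)\|_1$, where the sum is over all terms, and consider the concave function
\begin{equation}\label{eq:pen}
\theta\mapsto\langle\Gamma(\sigma),\theta\rangle-H\sum_{\text{constraints}}\max(\theta_i-\theta_j-c,\,0).
\end{equation}
Optimal multipliers of the linear program form a flow with divergence $\Gamma(\sigma)$. After cancelling cycles, each multiplier is at most $\|\Gamma(\sigma)\|_1$. So at any $\theta$, the value $\langle\Gamma(\sigma),\theta\rangle$ exceeds the optimum over $\Theta$ by at most $\|\Gamma(\sigma)\|_1$ times the total violation. Hence every maximizer of \eqref{eq:pen} over a box containing $\Theta$ lies in $\Theta$ and solves the linear program.

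Since $\max(s,0)=(|s|+s)/2$, each penalty in \eqref{eq:pen} is a sum of two terms. We replace the constraints by these terms. Let $C\ge1$ be a rational of polynomial length that bounds all coordinates on $\Theta$ and all constants $c$ in absolute value. Put $C_0=0$, and $C_y=C$ for every other node $y$.

\textbf{The classification instance}: Let $\lambda=\rho/(4C)$. Each node becomes a core of level $1/2$. Contestants of \emph{signed mass} $w$ have mass $|w|$, and are qualified if and only if $w>0$.
\begin{enumerate}
\item For a term $w(\theta_p-\theta_q)$, place anchors of signed mass $w$ at $p$ and $-w$ at $q$.
\item For a term $w|\theta_p-\theta_q-c|$, create a home $x$ with exits $p,q$, where $d(x,p)=\frac12-\rho+\lambda c$ and $d(x,q)=\frac12-\rho$. Place probes of signed mass $2w$ at $x$, and anchors of signed mass $-w$ at each of $p$ and $q$.
\item Let $M$ exceed the total mass placed so far. Give each core $y$ a \emph{clamp}: qualified anchors of mass $M$ at $y$, and two homes with the single exit $y$, at distances $\frac12-\lambda C_y$ and $\frac12+\lambda C_y$, each holding unqualified probes of mass $M$.
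\item At each home, place guards whose mass exceeds the total qualified mass.
\end{enumerate}

Let $(f,\mu)$ be stable, and write $f(y)=\frac12+\lambda\theta_y$ on the cores. If the guards of some home had a positive best payoff, they would all report features with $f>0$. By \eqref{eq:br}, such features have $P_y\ge N_y$, which contradicts the choice of the guards' mass. So the best payoff of every guard is $0$, and $f=0$ on homes. By Lemma~\ref{lem:guard}, anchors stay, and everybody else stays or takes an exit.

If $\theta_y>C_y$, both groups of probes in the clamp report $y$. Then $N_y>P_y$ and $f(y)=0$, a contradiction. If $\theta_y<-C_y$, neither group reports $y$, and by \eqref{eq:guard} no guard does. Then $P_y>N_y$ and $f(y)=1$, again a contradiction. So $|\theta_y|\le C_y$, and $|f(y)-\frac12|\le\rho/4$. Consequently all guards stay home, all probes with two exits leave home, and $P_y=N_y$ at every core.

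The probes of a term $w|\theta_p-\theta_q-c|$ gain $\lambda(\theta_p-\theta_q-c)$ by choosing $p$ over $q$. So the fraction choosing $p$ is $(1+\sigma)/2$ for some $\sigma\in\Sign(\theta_p-\theta_q-c)$. Together with the anchors of this term, they contribute $w\sigma$ to $P_p-N_p$ and $-w\sigma$ to $P_q-N_q$. These are exactly the forces of the term. For $y\ne0$, the contribution of the clamp is zero if $|\theta_y|<C$, nonpositive if $\theta_y=C$, and nonnegative if $\theta_y=-C$.

Fix the signs $\sigma$ of the original terms. The equations $P_y=N_y$ now say that a supergradient of \eqref{eq:pen} at $\theta$ lies in the normal cone of the box $\prod_y[-C_y,C_y]$. So $\theta$ maximizes \eqref{eq:pen} over this box, and its coordinates $v_1,\dots,v_n$ form an $\varepsilon$-KKT point of $Q$. \qed

\section{Calibrated Scores Are Hard Even to Approximate}\label{sec:ppad}

Consider a group of contestants of whom a $2/5$ fraction is qualified, choosing between a feature with score about $2/5$ and a feature with score about $3/5$. The choice depends on both scores. However, the arrival of the group leaves the first score almost unchanged, while it lowers the second. This one-way influence is enough to simulate a circuit.

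\begin{theorem}\label{thm:ppad}
Computing an $\varepsilon$-stable pair for $L_2$ is PPAD-complete, even when $1/\varepsilon$ is polynomial in the size of the instance. This holds for $\delta$-instances, and in the standard model with a $(1+\delta)$-sub-additive cost.
\end{theorem}

\begin{proof}
For membership, let $\omega=(f,\mu)$, and let $\Gamma(\omega)$ list the gradient of $-L_2$ in $f$ and the gradient of the contestants' average payoff in $\mu$. This is a polynomial map. Let $\Pi$ be the Euclidean projection onto the domain of $\omega$. If $\|\omega-\Pi(\omega+\Gamma(\omega))\|\le\zeta$, then $\langle\Gamma(\omega),\omega'-\omega\rangle\le\zeta(\|\Gamma(\omega)\|+\mathrm{diam})$ for all $\omega'$, where $\mathrm{diam}$ is the diameter of the domain. Each side's objective is concave in its own variables, so a small enough $\zeta$ of polynomial length gives $\varepsilon$-stability. For hardness, by Lemma~\ref{lem:merge} it suffices to consider $\delta$-instances.

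\textbf{Threshold systems}: A threshold system has $n$ nodes. Each node $v$ has a set $I(v)$ of one or two inputs and a threshold $b_v\in\{\frac14,\frac12,\frac34\}$. A solution is a vector $z\in[-0.1,1.1]^n$ such that, with $s_v=\sum_{u\in I(v)}z_u$,
\begin{equation}\label{eq:thr}
s_v\le b_v-0.1\implies z_v\ge0.9,\qquad s_v\ge b_v+0.1\implies z_v\le0.1 .
\end{equation}
\textsc{Pure-Circuit} reduces to this problem. Read $z\le0.1$ as $0$, $z\ge0.9$ as $1$, and anything else as $\bot$. A NOR gate is a node with threshold $\frac12$. For a PURIFY gate with input $u$, feed $u$ to two new nodes with thresholds $\frac14$ and $\frac34$, and feed these to the first and second output respectively, each with threshold $\frac12$. Both outputs copy a Boolean input. The first output is $1$ whenever $z_u\ge\frac12$, and the second is $0$ whenever $z_u\le\frac12$.

\textbf{The classification instance}: Put
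\[
K=10^4n,\qquad\lambda=\frac{\delta}{10^6n^2},\qquad\xi=\frac{\lambda}{4K},\qquad Z=100n,\qquad\beta_v=\frac{b_v}{1+|I(v)|}.
\]
Note that $\lambda Z\le\rho/1000$. For each node $v$, create a core $v$ of level $2/5$ and a core $v'$ of level $3/5$. Let $a_v=0$ and $a_{v'}=2|I(v)|$. Each core $y$ holds anchors of mass $1/\lambda$, of whom a fraction $\ell_y+\lambda a_y$ is qualified.

A \emph{link} is an ordered pair of cores together with an interval. For each $v$, create the link $(v',v)$ with interval $[-\beta_v,1-\beta_v]$ and, for each $u\in I(v)$, the link $(u,v')$ with interval $[-2,2]$. Cut the interval of each link $(p,q)$ into cells of length $1/K$. For each cell, with midpoint $r$, create a home $x$ with exits $p,q$ at distances
\[
d(x,p)=\ell_p-\rho,\qquad d(x,q)=\ell_q-\rho+\lambda r .
\]
It holds probes of mass $5/K$, of whom a fraction $\ell_p$ is qualified. There are at most $3n$ links, and the total mass of probes is at most $45n$. Finally, each home holds guards of mass $(P+2)/\lambda$, where $P$ is the total qualified mass.

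The total mass $W$ is polynomial in $n$. Let $\varepsilon=(\xi/W)^2$, and let $(f,\mu)$ be $\varepsilon$-stable. Write $f(y)=\ell_y+\lambda z_y$ on the cores. We will show that $(z_v)_v$ solves the threshold system.

In unnormalized masses, the total regret is at most $\varepsilon W\le\xi^2$. Call a contestant \emph{stray} if their regret exceeds $\xi$. The stray mass is at most $\xi$. By \eqref{eq:cal} and Cauchy--Schwarz,
\begin{equation}\label{eq:imb}
\sum_y|P_y-m_yf(y)|\le\sqrt{W\cdot\varepsilon W}=\xi .
\end{equation}

\begin{claim}\label{cl:apriori}
Every core has $|z_y|\le Z$. Apart from strays, all anchors and guards stay, and all probes take an exit.
\end{claim}
\noindent\emph{Proof of the claim.} The guards of one home have total payoff at most $\sum_ym_yf(y)\le P+1$, and total regret at most $1$. So their best payoff is at most $\lambda$, and $f\le\lambda$ on homes. By Lemma~\ref{lem:guard}, non-stray anchors stay, and non-stray probes and guards stay or take an exit. In particular, $\lambda m_y\ge1/2$ at each core $y$.

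By \eqref{eq:imb}, $\lambda m_yz_y=(P_y-m_y\ell_y)\pm\xi$. The quantity in parentheses is the total of $h_t-\ell_y$ over those who report $y$. Anchors and strays contribute $a_y\pm\xi$ to it. The remaining probes contribute at most $45n$ in absolute value, and the remaining guards contribute at most $0$. Hence $z_y\le2(4+45n+2\xi)\le Z$.

By \eqref{eq:guard}, a guard taking an exit now has payoff at most $\lambda Z-\rho<-\xi$, so non-stray guards stay. The same computation then gives $z_y\ge-Z$. Finally, a probe gets at least $\rho-\lambda Z>\lambda+\xi$ at its first exit, and at most $\lambda$ at home. This proves the claim.\medskip

\begin{claim}\label{cl:eqs}
For every node $v$,
\begin{align}
z_v&=\clip_{[0,1]}(z_v-z_{v'}+\beta_v)\pm0.01,\label{eq:low}\\
0&=z_{v'}+\sum_{u\in I(v)}\clip_2(z_{v'}-z_u)\pm0.01.\label{eq:high}
\end{align}
\end{claim}
\noindent\emph{Proof of the claim.} A probe of the link $(p,q)$ with midpoint $r$ gains $\lambda(z_q-z_p-r)$ by choosing $q$ over $p$. Consider the \emph{ideal} response, in which anchors and guards stay, and such a probe reports $q$ if $z_q-z_p>r$ and $p$ otherwise. A non-stray probe can depart from it only if $|z_q-z_p-r|\le1/(4K)$, which holds for at most one $r$ per link. So $\mu$ differs from the ideal response on a mass of at most $\xi+15n/K$. By \eqref{eq:imb}, under the ideal response every core satisfies $|P_y-m_yf(y)|\le2\xi+15n/K$.

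We now evaluate $P_y-m_yf(y)$ under the ideal response. The anchors contribute $a_y-z_y$. Probes of a link $(p,q)$ who report $y$ contribute $\ell_p-\ell_y-\lambda z_y$ per unit of mass. The parts $-\lambda z_y$ add up to at most $45n\lambda Z$ in absolute value. The part $\ell_p-\ell_y$ vanishes when $y=p$. When $y=q$, it is $\frac15$ for the link $(v',v)$ and $-\frac15$ for a link $(u,v')$.

The mass of a link's probes at $q$ is $5(\Delta\pm1/K)$, where $\Delta$ is the length of the part of its interval that lies below $z_q-z_p$. For $(v',v)$ we have $\Delta=\clip_{[0,1]}(z_v-z_{v'}+\beta_v)$. For $(u,v')$ we have $\Delta=\clip_2(z_{v'}-z_u)+2$, and the constants $2$ cancel against $a_{v'}$. This gives both equations, with error at most $2\xi+15n/K+45n\lambda Z+2/K<0.01$. This proves the claim.\medskip

By \eqref{eq:low}, $z_v\in[-0.01,1.01]$ for every $v$. The function $s\mapsto s+\sum_{u\in I(v)}\clip_2(s-z_u)$ has slope at least $1$ everywhere. It vanishes at $s=s_v/(1+|I(v)|)$, where no clipping occurs. So \eqref{eq:high} gives $z_{v'}=s_v/(1+|I(v)|)\pm0.01$.

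If $s_v\le b_v-0.1$, then $\beta_v-z_{v'}\ge\frac1{30}-0.01>0.02$. Now \eqref{eq:low} gives $z_v\ge\min(z_v+0.02,1)-0.01$, which forces $z_v\ge0.99$. Symmetrically, $s_v\ge b_v+0.1$ forces $z_v\le0.01$. Hence \eqref{eq:thr} holds.
\end{proof}

\section{Discussion}

The envelope of \cite{BG20} was introduced to describe what a Jury should do when it can commit. It also describes where a Jury can come to rest when it cannot. Under the triangle inequality this makes stability easy to compute, even though optimal commitment is NP-hard. An arbitrarily small difference between the costs of two subpopulations ends this tractability. What survives depends on the loss. A Jury that minimizes classification error can still approach stability by gradual retraining. For calibrated scores, no algorithm does so in time polynomial in the input size and $1/\varepsilon$, unless every problem in PPAD can be solved in polynomial time.

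Our algorithms take the population and the costs as explicit input, and they find some stable point rather than the most accurate one. We have not determined the complexity of squared loss at a constant $\varepsilon$. It would also be interesting to know whether the lower bounds hold when the metric is a norm in a fixed dimension.

\end{document}
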